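\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }

\begin{document}

\title{\bf The power gained through pre-test\\ - sharp bounds and a robust test that attains them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much power a pre-test on the slope can add to a one-sided M-test of the intercept in simple regression, when the slope is nonnegative and thought to be zero. Let $\rho$ be the asymptotic correlation between the unrestricted test (UT) statistic and the pre-test statistic. No gain is possible at level $\alpha$ if $\rho\le0$. If $\rho>0$, the largest gain among level $\alpha$ tests that nowhere lose more than $\eps$ of the power of the UT is $\eps^{\kappa+o(1)}$. The exponent equals $1-\rho^2$ when $\rho^2\ge1/2$. When $\rho^2<1/2$ it is strictly smaller and is given by an extremal subharmonic function, and no tuning of the usual pre-test test attains it. A single new M-test attains the power envelope up to a power of $\log(1/\eps)$.
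\end{abstract}

\section{Introduction}

A suspected value of one parameter is often tested before inference is made on another. The effect of this practice on the size and power of the final test was studied for rank tests by Saleh and Sen (1982). Yunus and Khan (2007) treated the score-type M-tests of Sen (1982). They derived the limiting power functions of the tests listed below, found the signs of their differences in several cases, and concluded that pre-testing gives a reasonable degree of dominance. Other regression models were considered by Yunus (2010) and Pratikno (2012). The comparison of Yunus and Khan is between tests of different actual sizes, and it does not say how large a gain is possible.

Size distortion after a pre-test, and its correction, are discussed by Andrews and Guggenberger (2009) and Leeb and P\"otscher (2017). The work closest to ours concerns a nuisance parameter of known sign. Elliott et al.\ (2015) compute tests of nearly maximal weighted average power. Ketz and McCloskey (2025) give a simple valid procedure, whose one-sided form rejects when either a restricted or an unrestricted test does. Ketz (2018) proposes a conditional test, Cox (2024) gives a two-sided interval, and Ketz et al.\ (2025) assess the optimality of such procedures numerically. To our knowledge, the best possible relation between the power gained near the suspected value and the power lost elsewhere has not been determined.

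Consider the model
\[
Y_i=\theta+\beta c_i+e_i,\qquad i=1,\dots,n,\tag{1.1}
\]
with known constants $c_i$ and independent errors having a common symmetric density $f$. We test $\theta=0$ against $\theta>0$. The slope is nonnegative, as in the comparisons of Yunus and Khan, and is suspected to be zero. Four tests appear in the paper.
\begin{itemize}
\item \emph{The unrestricted test} (UT) estimates the slope.
\item \emph{The restricted test} (RT) sets the slope to zero.
\item \emph{The pre-test test} (PTT) lets a test of $\beta=0$ choose between these two.
\item \emph{The conditional pre-test test} (CPTT), constructed here, uses the UT statistic with a critical value that depends on a slope statistic.
\end{itemize}

Our objective is to find the largest gain in power over the UT, subject to level $\alpha$ and a loss of at most $\eps$ at every alternative. This is the testing analogue of a criterion used in estimation by Hodges and Lehmann (1952) and Bickel (1984). We obtain the envelope of the gain up to logarithmic factors, and show that one CPTT attains it at all the relevant alternatives simultaneously. When $\rho>0$, the ratio of its gain to that of any PTT obeying the same constraints, or of the Ketz--McCloskey test, tends to infinity as $\eps\to0$ at every fixed local alternative with zero slope. When $\rho^2<1/2$, its maximum gain is larger by a power of $1/\eps$.

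Section 2 collects the facts needed on M-statistics, Section 3 defines the tests, and Section 4 gives their limiting distributions. Bounds on the power functions are proved in Section 5 and lead to the main results in Section 6. An example and some remarks follow in Sections 7 and 8.

\section{The M-estimation}

Assume that $f$ has finite Fisher information, that the $c_i$ are bounded, and that
\[
\bar c_n=n^{-1}\sum c_i\to\bar c,\qquad n^{-1}\sum(c_i-\bar c_n)^2\to C^{\star2}>0 .
\]
For a nondecreasing odd score function $\psi$, write
\[
M_n(a,b)=\begin{pmatrix}M_{n1}(a,b)\\ M_{n2}(a,b)\end{pmatrix}
=\sum_{i=1}^n\begin{pmatrix}1\\ c_i\end{pmatrix}\psi(Y_i-a-bc_i),\qquad
Q=\begin{pmatrix}1&\bar c\\ \bar c&C^{\star2}+\bar c^2\end{pmatrix}.
\]
Let $\tilde\beta$ and $\tilde\theta$ be the midpoints of the sets at which the monotone functions $M_{n2}(0,\cdot)$ and $M_{n1}(\cdot,0)$ change sign. Suppose that $\sigma_0^2=\int\psi^2f$ and $\gamma=-\int\psi f'$ are positive and finite.

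We adopt the regularity conditions of Yunus and Khan (2007, Section 2), and use them only through the following standard facts (Sen, 1982; Jure\v ckov\'a and Sen, 1996, Chapter 5). When $\theta=\beta=0$,
\[
n^{-1/2}M_n(0,0)\to_d N_2(0,\sigma_0^2Q),\tag{2.1}
\]
\[
\sup_{|a|,|b|\le K/\sqrt n}n^{-1/2}\bigl\|M_n(a,b)-M_n(0,0)+n\gamma Q(a,b)'\bigr\|\to_p0\quad\text{for every }K.\tag{2.2}
\]
Moreover $S_n^2=n^{-1}\sum\psi^2(Y_i-\tilde\beta c_i)\to_p\sigma_0^2$, and the same holds with the residuals $Y_i$ or $Y_i-\tilde\theta$. The local alternatives $K_n:(\theta,\beta)=n^{-1/2}(\lambda_1,\lambda_2)$ are contiguous to $\theta=\beta=0$.

\section{The UT, RT, PTT and CPTT}

Let $\Phi$ and $p$ be the standard normal distribution function and density, and let $\tau_\alpha=\Phi^{-1}(1-\alpha)$. Fix $0<\alpha<1/2$ and put $z=\tau_\alpha$.

\subsection{The UT, RT and PTT}

Let $T_n^{UT}$, $T_n^{RT}$ and $T_n^{PT}$ denote $M_{n1}(0,\tilde\beta)$, $M_{n1}(0,0)$ and $M_{n2}(\tilde\theta,0)$, each divided by its estimated null standard deviation. In particular
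\[
T_n^{UT}=\frac{M_{n1}(0,\tilde\beta)}{S_n\{n\sum(c_i-\bar c_n)^2/\sum c_i^2\}^{1/2}} .
\]
The UT rejects when $T_n^{UT}>z$, and the RT when $T_n^{RT}>z$. The PTT with nominal sizes $\alpha_1,\alpha_2,\alpha_3\in(0,1)$ rejects on the event
\[
\{T_n^{PT}\le\tau_{\alpha_3},\ T_n^{RT}>\tau_{\alpha_2}\}\cup\{T_n^{PT}>\tau_{\alpha_3},\ T_n^{UT}>\tau_{\alpha_1}\}.\tag{3.1}
\]

\subsection{The conditional pre-test test (CPTT)}

The score statistic for the slope, computed under $\theta=0$, is
\[
W_n=M_{n2}(0,0)\Big/\Big\{S_n\Big(\sum c_i^2\Big)^{1/2}\Big\}.
\]
Let $g:\mathbb R\to(-\alpha,1-\alpha)$ have finitely many discontinuities. The CPTT based on $g$ rejects when
\[
T_n^{UT}>\Phi^{-1}\{1-\alpha-g(W_n)\}.\tag{3.2}
\]
Thus the UT is carried out at the level $\alpha+g(W_n)$. Ketz (2018) conditions on the Gaussian counterpart of $W_n$. What is new here is the function $g$, which is chosen in Section 5.3.

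\section{Asymptotic distribution of the test statistics}

Put
\[
k=-\frac{\bar c}{C^\star},\qquad \rho=\frac{k}{\sqrt{1+k^2}},\qquad
\mu=\frac{\gamma\lambda_1}{\sigma_0\sqrt{1+k^2}},\qquad
\eta=\frac{\gamma\lambda_2C^\star\sqrt{1+k^2}}{\sigma_0}-k\mu .
\]
When $\theta=\beta=0$, monotonicity and (2.2) give
\begin{align*}
M_{n1}(0,\tilde\beta)&=M_{n1}(0,0)-\bar c\,M_{n2}(0,0)/(C^{\star2}+\bar c^2)+o_p(\sqrt n),\\
M_{n2}(\tilde\theta,0)&=M_{n2}(0,0)-\bar c\,M_{n1}(0,0)+o_p(\sqrt n).
\end{align*}
These expansions persist under $K_n$ by contiguity. The law of $M_n(0,0)$ under $K_n$ is the null law of $M_n(-\lambda_1/\sqrt n,-\lambda_2/\sqrt n)$, which is described by (2.1) and (2.2). Hence, under $K_n$,
\[
(T_n^{UT},W_n,T_n^{RT},T_n^{PT})\to_d\Big(X,\ W,\ \frac{X-kW}{\sqrt{1+k^2}},\ \frac{W+kX}{\sqrt{1+k^2}}\Big),\tag{4.1}
\]
where $X\sim N(\mu,1)$ and $W\sim N(\eta,1)$ are independent. So $\rho$ is the limiting correlation of $T_n^{UT}$ and $T_n^{PT}$, and the restriction $\lambda_2\ge0$ reads $\eta\ge-k\mu$.

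From now on a \emph{test} is any measurable function $\phi(X,W)$ with values in $[0,1]$. By (4.1), the limiting power of each procedure in Section 3 is the power of such a test. If $\psi=-f'/f$, observing $(X,W)$ is the limit experiment of (1.1). In that case every pointwise limit of local power functions, of any sequence of tests whatever, is the power function of a test $\phi(X,W)$ (van der Vaart, 1998, Theorem 15.1). Our upper bounds then apply to all procedures.

\section{Asymptotic properties of the tests}

The gain of $\phi$ over the UT is
\[
\Delta_\phi(\mu,\eta)=E_{\mu,\eta}\phi-\Phi(\mu-z).
\]
The test has level $\alpha$ if $\Delta_\phi(0,\eta)\le0$ for all $\eta\ge0$. Let $\mathcal T_\eps$ be the class of level $\alpha$ tests such that
\[
\Delta_\phi(\mu,\eta)\ge-\eps\qquad\text{whenever }\mu>0,\ \eta\ge-k\mu .
\]
We write $\eps=e^{-t^2/2}$ with $t>0$, and take $\eps$ small. The letter $C$ denotes positive constants depending only on $\alpha$. Also $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

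Given $\phi$, define
\[
g(w)=\int\phi(x,w)p(x)\,dx-\alpha,\qquad u(\zeta)=\int g(w)p(w-\zeta)\,dw\quad(\zeta\in\mathbb C).
\]
For (3.2) this agrees with the earlier meaning of $g$. The function $u$ is entire, and $u(\eta)=E_\eta g(W)=\Delta_\phi(0,\eta)$ for real $\eta$. For $\mu>0$, the Neyman--Pearson lemma applied conditionally on $W$ gives
\[
\Delta_\phi(\mu,\eta)\le E_\eta B_\mu(g(W)),\qquad B_\mu(y)=\Phi\{\mu+\Phi^{-1}(\alpha+y)\}-\Phi(\mu-z),\tag{5.1}
\]
with equality for a CPTT. With $q=\Phi^{-1}(\alpha+y)$ and $\ell_\mu=e^{\mu z-\mu^2/2}\le e^{z^2/2}$,
\[
B_\mu(0)=0,\qquad B_\mu'(y)=\ell_\mu e^{-\mu(q+z)},\qquad B_\mu''(y)=-\mu B_\mu'(y)/p(q).\tag{5.2}
\]
So $B_\mu$ is concave and
\[
\Delta_\phi(\mu,\eta)\le\ell_\mu u(\eta).\tag{5.3}
\]
A level $\alpha$ test can therefore gain only where $\eta<0$. In the rest of this section $k>0$, so that such alternatives exist, and we write $\eta=-s$.

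\subsection{An extremal function}

Let $d(\zeta)$ be the distance from $\zeta$ to $[0,\infty)$. Let $\mathcal U$ be the family of subharmonic functions $U$ on $\mathbb C$ such that
\[
U\le0\ \text{ on }[0,\infty),\qquad U\le\tfrac14+\tfrac12d^2\ \text{ on }\mathbb C .
\]
Put $A=6^{1/4}/3$ and $A'=4A/\pi<1$.

\medskip\noindent\textbf{Lemma 1.} \textit{The family $\mathcal U$ has a largest member $V$. It satisfies $V(\zeta)\ge A|\mathrm{Im}\sqrt\zeta|$ everywhere, and $V(\zeta)\le A'\sqrt{d(\zeta)}$ when $d(\zeta)<6^{-1/2}$.}

\medskip\pf
The function $|\mathrm{Im}\sqrt\zeta|$ is subharmonic and at most $\sqrt{d(\zeta)}$. Also $A\sqrt d\le\frac14+\frac12d^2$, with tangency at $d=R:=6^{-1/2}$. Thus $A|\mathrm{Im}\sqrt\zeta|$ belongs to $\mathcal U$.

Let $U\in\mathcal U$ and $x_0\ge0$. The map $\xi=\sqrt{(\zeta-x_0)/R}$ sends the disc $|\zeta-x_0|<R$, slit along $[x_0,x_0+R)$, to the upper half of the unit disc. We have $U\le0$ on the slit and $U\le1/3$ on the circle. By the maximum principle,
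\[
U(\zeta)\le\frac13\cdot\frac2\pi\arg\frac{1+\xi}{1-\xi}\le\frac4{3\pi}\arctan|\xi|\le A'\sqrt{|\zeta-x_0|}.
\]
Choose $x_0$ nearest to $\zeta$ to obtain $U(\zeta)\le A'\sqrt{d(\zeta)}$.

The upper semicontinuous regularization $V$ of $\sup_{U\in\mathcal U}U$ is subharmonic (Ransford, 1995, Section 3.4). It inherits the continuous upper bounds $A'\sqrt d$ and $\frac14+\frac12d^2$, so it belongs to $\mathcal U$. \hfill$\square$

\medskip
For $x\ge0$ define
\[
v_1(x)=\tfrac12-\tfrac12(1-x)_+^2,\qquad
v(x)=\begin{cases}V(-x),&x<1/2,\\ v_1(x),&x\ge1/2.\end{cases}\tag{5.4}
\]
These functions involve no parameter of the problem. We have
\[
v(x)\ge A\sqrt x\quad(x<\tfrac12),\qquad
v(x)\le\min\{A'\sqrt x,\ \tfrac14+\tfrac12x^2,\ \tfrac12\}\quad(x\ge0).\tag{5.5}
\]
Indeed, the bound $A'\sqrt x$ follows from Lemma 1 for $x<R$, from $3/8<A'\sqrt R$ for $R\le x<1/2$, and from $v_1(x)/\sqrt x\le(2/3)^{3/2}<A'$ for $x\ge1/2$. The other bounds are immediate. Finally put
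\[
\mathcal E(\mu,s)=\eps\,\ell_\mu\,e^{t^2v(s/t)},\qquad
\mathcal E_1(\mu,s)=\eps\,\ell_\mu\,e^{t^2v_1(s/t)}=\ell_\mu\,e^{-(t-s)_+^2/2}.\tag{5.6}
\]

\subsection{An upper bound for all tests}

The constraints make $u$ small on a half-line, and we continue this information analytically. A related use of complex analysis for statistical bounds appears in Polyanskiy et al.\ (2017).

\medskip\noindent\textbf{Lemma 2.} \textit{If $\phi\in\mathcal T_\eps$, then $\Delta_\phi(\mu,-s)\le C\,\mathcal E(\mu,s)$ for all $\mu>0$ and $s\ge0$.}

\medskip\pf
By (5.2), $-B_1''=\sqrt{2\pi}\,e^{q^2/2-q-1/2}\ge\sqrt{2\pi}/e$, so $B_1(y)\le\ell_1y-y^2/3$. For $\eta\ge0$, (5.1) then gives $-\eps\le\ell_1u(\eta)-E_\eta g^2/3$, while $u(\eta)\le0$. Consequently
\[
-C\eps\le u(\eta)\le0,\qquad E_\eta g^2\le3\eps\qquad(\eta\ge0).\tag{5.7}
\]
Since $E_\eta|p(W-\zeta)/p(W-\eta)|^2=e^{|\zeta-\eta|^2}$, the Cauchy--Schwarz inequality with the nearest $\eta\ge0$ yields
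\[
|u(\zeta)|\le(3\eps)^{1/2}e^{d(\zeta)^2/2}.
\]
Unless $u\equiv0$, the function $t^{-2}\log\{|u(t\zeta)|/(C\eps)\}$ therefore belongs to $\mathcal U$ for a suitable $C$, and so is at most $V$. For $s<t/2$ this says that $u(-s)\le C\eps e^{t^2v(s/t)}$.

For $s\ge t/2$, split the integral defining $u(-s)$ at $w=-t$. Use $|g|\le1$ on the left and Cauchy--Schwarz with (5.7) on the right:
\[
u(-s)\le\Phi(s-t)+\{3\eps\,e^{s^2}\Phi(t-2s)\}^{1/2}\le Ce^{-(t-s)_+^2/2}.
\]
The last step uses $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. In both cases (5.3) completes the proof. \hfill$\square$

\subsection{Construction of the CPTT}

We use the one-variable case of the extension theorem of Ohsawa and Takegoshi (1987). It states that if $\Psi$ is subharmonic on $\mathbb C$ and $\Psi(\zeta_0)>-\infty$, there is an entire $F$ with $F(\zeta_0)=1$ and
\[
\int_{\mathbb C}|F|^2e^{-\Psi}(1+|\zeta-\zeta_0|^2)^{-2}\le C_0e^{-\Psi(\zeta_0)},\tag{5.8}
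\]
where the integral is with respect to area and $C_0$ is an absolute constant. Approximating a subharmonic function by the Bergman kernel that it defines, as we do next, is an idea of Demailly (1992).

\medskip\noindent\textbf{Lemma 3.} \textit{For small $\eps$ there is a continuous real function $g_0$, with $g_0(w)\to0$ as $w\to+\infty$ and
\[
|g_0(w)|\le\eps^{1/2}e^{w_-^2/4},\tag{5.9}
\]
such that $u_0(\eta)=E_\eta g_0(W)$ satisfies $u_0\ge0$ on $\mathbb R$, $u_0\le\eps$ on $[0,\infty)$, and}
\[
u_0(-s)\ge C^{-1}t^{-16}\eps\,e^{t^2v(s/t)}\qquad(0\le s<t/2).\tag{5.10}
\]

\pf
Let $\Psi(\zeta)=(t^2-2)V(\zeta/t)$. By Lemma 1,
\[
\Psi\le t^2/4+(1-2t^{-2})d^2/2\ \text{ everywhere},\qquad \Psi\le1\ \text{ where }d\le t^{-3}.
\]
Also $\Psi(-s)\ge t^2v(s/t)-1$ for $0\le s<t/2$, since $v\le3/8$ on $[0,1/2)$.

Let $\{F_j\}$ be an orthonormal basis of the Hilbert space of entire functions with norm $\|F\|^2=\int|F|^2e^{-\Psi}(1+|\zeta|^2)^{-2}$. Put
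\[
N(\zeta)=\sum_j|F_j(\zeta)|^2=\sup_{\|F\|\le1}|F(\zeta)|^2,\qquad
J(\zeta)=\sum_jF_j(\zeta)\overline{F_j(\bar\zeta)} .
\]
The mean value inequality on the disc $D$ of centre $\zeta$ and radius $t^{-3}$ gives
\[
N(\zeta)\le Ct^6(1+|\zeta|)^4\exp(\sup\nolimits_D\Psi).
\]
Hence $J$ is entire, $J=N\ge0$ on $\mathbb R$, and $|J(\zeta)|^2\le N(\zeta)N(\bar\zeta)$. It follows that
\[
\begin{aligned}
|J(\zeta)|&\le Ct^6(1+|\zeta|)^4\exp\{t^2/4+(1-2t^{-2})d(\zeta)^2/2+t^{-3}|\zeta|\},\\
J(\eta)&\le Ct^6(1+\eta)^4\qquad(\eta\ge0).
\end{aligned}\tag{5.11}
\]
For $0\le s<t/2$, apply (5.8) at $\zeta_0=-s$. Since $1+|\zeta+s|^2\le2(1+s^2)(1+|\zeta|^2)$, the resulting $F$ has $\|F\|^2\le Ct^4e^{-\Psi(-s)}$. Therefore
\[
J(-s)\ge C^{-1}t^{-4}e^{t^2v(s/t)}.\tag{5.12}
\]

Now define
\[
u_0(\zeta)=t^{-12}\eps\,J(\zeta)\,e^{-\zeta^2/(2t^2)}.\tag{5.13}
\]
Then $u_0\ge0$ on $\mathbb R$, and (5.12) gives (5.10). For $\zeta=x+iy$ we have $d^2=x_-^2+y^2\ge y^2$. Furthermore $(1+|\zeta|)^4\exp\{t^{-3}|\zeta|-|\zeta|^2/(4t^2)\}\le Ct^4$. So (5.11) gives $u_0\le Ct^{-2}\eps\le\eps$ on $[0,\infty)$, and
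\[
|u_0(\zeta)|\le Ct^{-2}\eps^{1/2}\exp\{(x_-^2+y^2)/2-|\zeta|^2/(4t^2)\}.\tag{5.14}
\]

It remains to write $u_0$ as an expectation. Put
\[
g_0(w)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty u_0(x+iy)\,e^{(x+iy-w)^2/2}\,dy.\tag{5.15}
\]
By (5.14) and Cauchy's theorem the integral converges and does not depend on $x$. It is continuous in $w$, and it is real because $u_0(\bar\zeta)=\overline{u_0(\zeta)}$. Moreover
\[
|g_0(w)|\le Ct^{-1}\eps^{1/2}\exp\{x_-^2/2+(x-w)^2/2-x^2/(4t^2)\}.
\]
Taking $x=w$ for $w\ge0$ and $x=w/2$ for $w<0$ proves (5.9) and the limit at $+\infty$. Taking $x=\eta$ gives
\[
g_0(w)p(w-\eta)=\frac1{2\pi}\int u_0(\eta+iy)e^{-y^2/2}e^{iy(\eta-w)}\,dy .
\]
The left side is integrable in $w$ by (5.9), and $u_0(\eta+iy)e^{-y^2/2}$ is continuous and integrable in $y$. Fourier inversion at $y=0$ gives $E_\eta g_0(W)=u_0(\eta)$. \hfill$\square$

\medskip
Let $\phi_\eps$ be the CPTT (3.2) with $g=t^{-4}h$, where
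\[
h(w)=g_0(w)\,I(w>-t)+t^2\,I(w\le-t)-2t\eps .\tag{5.16}
\]
Let $\phi_\eps^{(1)}$ be the CPTT obtained on replacing $g_0$ by $0$. Both are determined by $\alpha$ and $\eps$ alone.

\medskip\noindent\textbf{Lemma 4.} \textit{Fix $s_0>0$. For all small $\eps$, the tests $\phi_\eps$ and $\phi_\eps^{(1)}$ belong to $\mathcal T_\eps$. For $0<\mu\le2t$ and $s\ge s_0$,}
\[
\Delta_{\phi_\eps}(\mu,-s)\ge C^{-1}t^{-20}\mathcal E(\mu,s),\qquad
\Delta_{\phi_\eps^{(1)}}(\mu,-s)\ge C^{-1}t^{-3}\mathcal E_1(\mu,s).
\]

\pf
The argument covers both tests, with $g_0=u_0=0$ for the second. For real $s$ put $m(s)=e^{-(t-s)^2/2}$, so that $m(s)\le\eps$ when $s\le0$.

\emph{Truncation.} By (5.9),
\[
|g_0(-r)|\,p(r-s)\le(2\pi)^{-1/2}\exp\{-t^2/4+s^2/2-(r-2s)^2/4\}.
\]
If $r$ and $2s$ lie on opposite sides of $t$, then $(r-2s)^2\ge(t-2s)^2+(r-t)^2$, and the right side is at most $(2\pi)^{-1/2}m(s)e^{-(r-t)^2/4}$. Integrate over $r\ge t$ when $s<t/2$, and over $r<t$ when $s\ge t/2$. This gives, for all real $s$,
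\[
\bigl|E_{-s}[g_0(W);W>-t]-u_0(-s)I(s<t/2)\bigr|\le m(s).\tag{5.17}
\]
Again by (5.9),
\[
E_{-s}[g_0^2(W);W>-t]\le\eps+\eps\int_0^te^{r^2/2}p(r-s)\,dr\le\eps+t\,m(s_+).\tag{5.18}
\]

\emph{Level.} For $\eta\ge0$, (5.17) and $\Phi(-t)\le\eps/t$ give
\[
E_\eta h\le\eps+\eps+t\eps-2t\eps\le0 .
\]

\emph{Power.} Since $|g_0|\le1$ on $(-t,\infty)$, we have $|g|\le2t^{-2}$. Let $0<\mu\le2t$. For $|y|\le2t^{-2}$ we have $|q+z|\le Ct^{-2}$ in (5.2), and hence $|B_\mu''(y)|\le Ct\ell_\mu$. Equality in (5.1) now yields
\[
\Delta(\mu,-s)\ge t^{-4}\ell_\mu\,\Gamma(s),\qquad \Gamma(s)=E_{-s}[h-Ct^{-3}h^2].\tag{5.19}
\]
By (5.18),
\[
E_{-s}h^2\le3\{\eps+t\,m(s_+)+t^4\Phi(s-t)+4t^2\eps^2\}.
\]
For $s\le0$, this bound and (5.17) give $\Gamma(s)\ge-2t\eps-C\eps\ge-3t\eps$. For $s\ge0$, the inequality $\Phi(-x)\ge p(x)/(1+x)$, $x\ge0$, shows that
\[
\max\{\eps,m(s)\}\le e^{-(t-s)_+^2/2}\le Ct\,\Phi(s-t).\tag{5.20}
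\]
Therefore
\[
\Gamma(s)\ge u_0(-s)I(s<t/2)+(t^2-Ct)\Phi(s-t)-2t\eps\qquad(s\ge0).\tag{5.21}
\]
Thus $\Gamma\ge-3t\eps$ on the whole line, and $\Delta\ge-3t^{-3}\ell_\mu\eps\ge-\eps$ for $\mu\le2t$. For $\mu>2t$, the critical value in (3.2) is at most $z+1$, so $\Delta\ge-\Phi(z+1-2t)\ge-\eps$. This proves membership of $\mathcal T_\eps$.

Finally, $\Phi(s_0-t)/\eps\to\infty$ as $\eps\to0$. For $s\ge s_0$, (5.21) therefore gives
\[
\Gamma(s)\ge u_0(-s)I(s<t/2)+\tfrac12t^2\Phi(s-t).
\]
The stated bounds follow from (5.19), using (5.10) for the first term and (5.20) for the second. \hfill$\square$

\medskip
The size is also controlled over slopes that are not local. For either test with $\eps$ fixed,
\[
\limsup_{n\to\infty}\ \sup_{\beta\ge0}P_{\theta=0,\beta}(\text{the test (3.2) rejects})\le\alpha .\tag{5.22}
\]
To see this, note that under $\theta=0$ the statistics $T_n^{UT}$ and $S_n$ depend only on the errors. Also $M_{n2}(0,0)=\sum c_i\psi(e_i+\beta c_i)$ is nondecreasing in $\beta$. It suffices to consider sequences with $\sqrt n\beta_n\to\lambda_2\in[0,\infty]$. If $\lambda_2<\infty$, then (4.1) holds by the uniformity in (2.2), and Lemma 4 applies. If $\lambda_2=\infty$, monotonicity gives $W_n\to_p\infty$. Since $g(w)<0$ for large $w$, the rejection probability is then at most $P(T_n^{UT}>z)+o(1)=\alpha+o(1)$.

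\subsection{An upper bound for the PTT}

Call a test \emph{single crossing} if, for some $w_0\in[-\infty,\infty)$, its function $g$ is nonnegative for $w<w_0$ and nonpositive for $w>w_0$. The test $\phi_\eps^{(1)}$ is of this kind.

So is every PTT of level $\alpha$, whatever its nominal sizes. Put
\[
r_1(w)=kw+\tau_{\alpha_2}\sqrt{1+k^2},\qquad r_2(w)=\{\tau_{\alpha_3}\sqrt{1+k^2}-w\}/k .
\]
By (3.1) and (4.1), the PTT rejects when $r_1(W)<X\le r_2(W)$ or $X>\max\{r_2(W),\tau_{\alpha_1}\}$. Letting $\eta\to\infty$ shows that level $\alpha$ forces $\alpha_1\le\alpha$. On the left half-line where $r_1\le r_2$,
\[
\alpha+g=1-\Phi(r_1)-\{\Phi(\tau_{\alpha_1})-\Phi(r_2)\}_+,
\]
which is decreasing. On the remaining half-line $g\le\alpha_1-\alpha\le0$.

The one-sided test of Ketz and McCloskey (2025) is also single crossing. Its rejection region has the form $X>\min\{\tau_{\alpha_1},r_1(W)\}$ with $\alpha_1<\alpha$, so its $g$ is nonincreasing and eventually negative.

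The next proof uses the classical device of a majorant with matching sign changes (Karlin and Studden, 1966).

\medskip\noindent\textbf{Lemma 5.} \textit{If $\phi\in\mathcal T_\eps$ is single crossing, then $\Delta_\phi(\mu,-s)\le Ct^2\mathcal E_1(\mu,s)$ for all $\mu>0$ and $s\ge0$.}

\medskip\pf
By (5.3) it suffices to prove $u(-s)\le Ct^2e^{-(t-s)_+^2/2}$. This is trivial for $s\ge t$. If $w_0<-t$, it follows from $u(-s)\le\Phi(s-t)$. In the remaining case put
\[
L=(1+st)e^{st},\qquad P(w)=e^{-sw_0}+L\{1-e^{(w-w_0)/t}\}.
\]
For $-t\le w\le w_0$ we have $e^{-sw}\le P(w)$, because
\[
e^{-sw}-e^{-sw_0}\le e^{st}\{1-e^{-s(w_0-w)}\}\le e^{st}\max(1,st)\{1-e^{-(w_0-w)/t}\}.
\]
For $w\ge w_0$ we have $e^{-sw}\ge P(w)$, because
\[
e^{-sw}-e^{-sw_0}\ge-se^{st}(w-w_0)\ge-L(w-w_0)/t\ge L\{1-e^{(w-w_0)/t}\}.
\]
Thus $g(w)e^{-sw}\le g(w)P(w)$ for $w>-t$, while $gP\ge0$ for $w<-t$. Hence
\[
u(-s)\le\Phi(s-t)+e^{-s^2/2}E_0[gP].
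\]
By (5.7) and $w_0\ge-t$,
\[
E_0[gP]=(e^{-sw_0}+L)u(0)-Le^{-w_0/t+1/(2t^2)}u(1/t)\le CL\eps .
\]
Since $L\eps e^{-s^2/2}=(1+st)e^{-(t-s)^2/2}$, the proof is complete. \hfill$\square$

\section{Asymptotic comparison}

We begin with the designs for which pre-testing cannot help. The following fact is classical (compare Lehmann and Romano, 2005, Section 3.9).

\medskip\noindent\textbf{Result (i).} \textit{If $\bar c\ge0$, no test of level $\alpha$ is more powerful than the UT at any alternative.}

\medskip
Indeed $k\le0$, so every alternative has $\eta\ge0$, and (5.3) applies. The higher power of the PTT reported by Yunus and Khan for $\bar c>0$ is therefore due entirely to its larger actual size.

From now on $\bar c<0$. By reflection this also covers tests against $\theta<0$ when $\bar c>0$. Lemmas 2 and 4, together with (5.3), give the main result.

\medskip\noindent\textbf{Result (ii) (power envelope).} \textit{Fix $s_0>0$, and let $\eps=e^{-t^2/2}$ be sufficiently small. No test in $\mathcal T_\eps$ gains power at an alternative with $\eta\ge0$. The CPTT $\phi_\eps$ belongs to $\mathcal T_\eps$ and satisfies (5.22). Simultaneously for all alternatives with $0<\mu\le2t$ and $\eta=-s\le-s_0$,}
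\[
C^{-1}t^{-20}\,\mathcal E(\mu,s)\ \le\ \Delta_{\phi_\eps}(\mu,-s)\ \le\ \sup_{\phi\in\mathcal T_\eps}\Delta_\phi(\mu,-s)\ \le\ C\,\mathcal E(\mu,s).\tag{6.1}
\]

For $\mu>2t$ the power of the UT already exceeds $1-\eps$. Now consider the largest gain
\[
G(\eps)=\sup_{\phi\in\mathcal T_\eps}\ \sup_{\mu>0,\ \eta\ge-k\mu}\Delta_\phi(\mu,\eta).
\]

\noindent\textbf{Result (iii) (largest gain).} \textit{For fixed $k>0$, as $\eps\to0$,
\[
G(\eps)=\eps^{\kappa}\exp\bigl\{O\bigl(\sqrt{\log(1/\eps)}\bigr)\bigr\},\qquad
\kappa=1-\sup_{x\ge0}\{2v(x)-x^2/k^2\}.\tag{6.2}
\]
The CPTT $\phi_\eps$ attains this order at an alternative with $\lambda_2=0$. If $\rho^2\ge1/2$, then $\kappa=1-\rho^2$. If $\rho^2<1/2$, then $\kappa>1/2$ and}
\[
1-\tfrac12(4/\pi)^{4/3}k^{2/3}\ \le\ \kappa\ \le\ 1-\tfrac12k^{2/3}\ <\ 1-\rho^2 .\tag{6.3}
\]

\pf
By (5.5) the supremum in (6.2) is positive, so $\kappa<1$. Alternatives with $\mu>2t$ or $\eta\ge0$ contribute at most $\eps$ to $G(\eps)$. For the others put $x=s/t$. Then
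\[
\log\mathcal E(\mu,s)=-\tfrac12t^2\{1-2v(x)\}-\tfrac12\mu^2+\mu z ,
\]
where $xt/k\le\mu\le2t$. Lemma 2 gives $\log G(\eps)\le-\kappa t^2/2+O(t)$.

Conversely, choose $x$ at which the supremum in (6.2) is attained to within $t^{-2}$. By (5.5), $x\le k$ and $x$ stays bounded away from $0$. Apply (6.1) with $s=xt$ and $\mu=s/k\le t$, which corresponds to $\lambda_2=0$. This gives the matching lower bound.

To evaluate $\kappa$, note first that
\[
\max_{x\ge0}\{2v_1(x)-x^2/k^2\}=\rho^2,\quad\text{attained at }x=\rho^2.\tag{6.4}
\]
Suppose $\rho^2\ge1/2$, that is, $k\ge1$. Then $v=v_1$ at the maximizer in (6.4). For $x<1/2$, (5.5) gives
\[
2v(x)-x^2/k^2\le\tfrac12+(1-k^{-2})x^2\le2v_1(\tfrac12)-1/(4k^2)\le\rho^2 .
\]
Hence $\kappa=1-\rho^2$.

Suppose $k<1$. By (5.5), $2v(x)-x^2/k^2\le\min\{\frac12-(k^{-2}-1)x^2,\ 2\sqrt x\}$, so $\kappa>1/2$. The function $2A\sqrt x-x^2/k^2$ has maximum $\frac12k^{2/3}$, attained at $x=k^{4/3}/\sqrt6<1/2$. Replacing $A$ by $A'$ multiplies this maximum by $(4/\pi)^{4/3}$. Now (5.5) gives the first two inequalities in (6.3). The last holds because $\rho^2=k^2/(1+k^2)\le k/2<k^{2/3}/2$. \hfill$\square$

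\medskip\noindent\textbf{Result (iv) (comparison with the PTT).} \textit{Let $\mathcal S_\eps$ be the set of single crossing tests in $\mathcal T_\eps$. It contains every PTT and every one-sided Ketz--McCloskey test that belongs to $\mathcal T_\eps$.}
\begin{description}
\item[(a)] \textit{The largest gain over $\mathcal S_\eps$ is $\eps^{1-\rho^2}\exp\{O(t)\}$. When $\rho^2<1/2$, the largest gain of $\phi_\eps$ exceeds it by the factor $\eps^{-(1-\rho^2-\kappa)+o(1)}\to\infty$.}
\item[(b)] \textit{For every $\rho>0$ and every fixed alternative with $\eta=-s<0$, in particular every one with $\lambda_2=0$,}
\begin{align*}
\sup_{\phi\in\mathcal S_\eps}\Delta_\phi(\mu,-s)&=\eps\exp\{st+O(\log t)\},\\
\Delta_{\phi_\eps}(\mu,-s)&\ge\eps\exp\{A\sqrt s\,t^{3/2}-O(\log t)\}.
\end{align*}
\end{description}

\pf
The inclusions were shown in Section 5.4. By Lemmas 4 and 5, the envelope over $\mathcal S_\eps$ equals $\mathcal E_1$ up to a power of $t$, on the same range as in (6.1). Repeating the proof of (6.2) with $v_1$ in place of $v$, and using (6.4), gives (a). For fixed $s$ we have $t^2v_1(s/t)=st-s^2/2$, whereas $t^2v(s/t)\ge A\sqrt s\,t^{3/2}$ by (5.5). With (6.1) this gives (b). \hfill$\square$

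\section{Illustrative Example - Power Comparison}

Let a proportion $\omega$ of the $c_i$ equal $-1$, and let the rest equal $0$. Then $k^2=\omega/(1-\omega)$ and $\rho^2=\omega$. The design with $\bar c<0$ used by Yunus and Khan has $\omega=1/2$, which is exactly where the form of $\kappa$ changes. The table gives the exponents from Results (iii) and (iv). A smaller exponent means a larger gain for the same loss.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
$\omega$ & best single crossing test & CPTT and best of all tests ($\kappa$)\\ \hline\hline
0.80 & 0.20 & 0.20\\
0.50 & 0.50 & 0.50\\
0.20 & 0.80 & between 0.565 and 0.686\\
0.10 & 0.90 & between 0.668 and 0.760\\
0.02 & 0.98 & between 0.811 and 0.864\\ \hline
\end{tabular}
\end{center}

The upper ends of these ranges are reached by a test that requires neither $V$ nor a Bergman kernel. In (5.13) take
\[
J(\zeta)=\cos^2\bigl\{\tfrac12A(t^2-2)\sqrt{\zeta/t}\bigr\}.
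\]
This function is entire and nonnegative on $\mathbb R$. By Lemma 1 it satisfies $|J|\le e^{\Psi}$, and hence (5.11). Also $J(-s)\ge\frac14\exp\{A(t^2-2)\sqrt{s/t}\}$. The proofs of Lemmas 3 and 4 therefore apply with $A\sqrt x$ in place of $v(x)$ for $x<1/2$. The test given by (5.15), (5.16) and (3.2) then has a gain of at least $\eps^{1-k^{2/3}/2+o(1)}$ when $k<1$, and satisfies the lower bound in Result (iv)(b).

\section{Concluding Remarks}

Once the level is controlled, no test dominates the UT, since Result (i) holds for $\bar c\ge0$ and $G(\eps)\to0$ for $\bar c<0$. In the latter case, however, the gain can be an arbitrarily large multiple of the worst loss, and $\kappa$ gives the exact rate.

For $\rho^2\ge1/2$, a rule that raises the level of the UT when the slope statistic is very negative already has the best exponent. For $\rho^2<1/2$, no rule that is more liberal than the UT below one cut-off and more conservative above it has that exponent. The conditional level must cross $\alpha$ more than once.

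The comparisons let $n\to\infty$ first and $\eps\to0$ afterwards. We have not optimized the powers of $t$ in (5.16) and (6.1), and we do not claim that this calibration improves on existing tests at a moderate value of $\eps$. For $\rho^2<1/2$ the exponent is characterized exactly by (6.2) and bounded by (6.3), but we have not found it in closed form.

\bigskip
\noindent{\bf References}
\def\rf{\par\smallskip\noindent\hangindent 15pt}

\rf Andrews, D.W.K. and Guggenberger, P. (2009). Hybrid and size-corrected subsampling methods. {\em Econometrica} \textbf{77}, 721--762.

\rf Bickel, P.J. (1984). Parametric robustness: small biases can be worthwhile. {\em Ann. Statist.} \textbf{12}, 864--879.

\rf Cox, G.F. (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962.

\rf Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. {\em J. Algebraic Geom.} \textbf{1}, 361--409.

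\rf Elliott, G., M\"uller, U.K. and Watson, M.W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. {\em Econometrica} \textbf{83}, 771--811.

\rf Hodges, J.L. and Lehmann, E.L. (1952). The use of previous experience in reaching statistical decisions. {\em Ann. Math. Statist.} \textbf{23}, 396--407.

\rf Jure\v ckov\'a, J. and Sen, P.K. (1996). {\em Robust Statistical Procedures: Asymptotics and Interrelations.} Wiley, New York.

\rf Karlin, S. and Studden, W.J. (1966). {\em Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.

\rf Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. {\em J. Econometrics} \textbf{207}, 285--306.

\rf Ketz, P. and McCloskey, A. (2025). Short and simple confidence intervals when the directions of some effects are known. {\em Rev. Econ. Statist.} Preprint arXiv:2109.08222.

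\rf Ketz, P., McCloskey, A. and Scherer, J. (2025). Numerical analysis of test optimality. arXiv:2512.19843.

\rf Leeb, H. and P\"otscher, B.M. (2017). Testing in the presence of nuisance parameters: some comments on tests post-model-selection and random critical values. In {\em Big and Complex Data Analysis}, Springer. Preprint arXiv:1209.4543.

\rf Lehmann, E.L. and Romano, J.P. (2005). {\em Testing Statistical Hypotheses}, 3rd ed. Springer, New York.

\rf Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. {\em Math. Z.} \textbf{195}, 197--204.

\rf Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. {\em Proceedings of the Conference on Learning Theory.}

\rf Pratikno, B. (2012). Test of hypotheses for linear regression models with non-sample prior information. Ph.D. Thesis, University of Southern Queensland.

\rf Ransford, T. (1995). {\em Potential Theory in the Complex Plane.} Cambridge University Press.

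\rf Saleh, A.K.Md.E. and Sen, P.K. (1982). Non-parametric tests for location after a preliminary test on regression. {\em Comm. Statist. Theory Methods} \textbf{11}, 639--651.

\rf Sen, P.K. (1982). On M-tests in linear models. {\em Biometrika} \textbf{69}, 245--248.

\rf van der Vaart, A.W. (1998). {\em Asymptotic Statistics.} Cambridge University Press.

\rf Yunus, R.M. (2010). Increasing power of M-test through pre-testing. Ph.D. Thesis, University of Southern Queensland.

\rf Yunus, R.M. and Khan, S. (2007). Increasing power of the test through pre-test - a robust method. arXiv:0710.1919. Journal version in {\em Comm. Statist. Theory Methods} \textbf{40}(4), 2011.

\end{document}
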